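# On Recognizing Shuffle-Dyck with One Transformer Layer Applied Twice

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can recognize Shuffle-Dyck, the family of interleavings of balanced bracket strings (Bhattamishra et al., 2020). Existing proofs design one layer that counts and a different layer that checks, and then combine two acceptance conditions. In this work, we give a simpler proof that uses one layer twice. Its two passes compute a sum of nonnegative terms that vanishes exactly on the language. The network has the width of the original construction, one head, no biases, and weights in $\{-1,0,1\}$, and it is correct at every input length. We also recover the original guarantee on precision and the companion results on counter machines and Boolean expressions.

## 1 Introduction

The Transformer (Vaswani et al., 2017) has no recurrent state in which to keep a counter. Nevertheless, Bhattamishra et al. (2020, Proposition 4.1) showed that it can recognize Shuffle-$k$, a language defined by $k$ counters. Their first layer computes the ratio of depth to length for every prefix. Two conditions then remain: no depth may be negative, and the final depths must be zero. They leave these to a further layer, which they do not specify.

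We show that no further layer needs to be designed. It suffices to require that *the final depths are not positive*, since the first condition already rules out negative ones. Each condition then concerns one half of a $\mathsf{ReLU}$ split. The negative half must vanish at every position, and the positive half must vanish at the last position. A layer has a route for each: attention collects from all positions, and the residual connection carries the current one. The layer adds the two, and this addition is the conjunction we need. Moreover, these are the same weights that compute the depths in the first place.

## 2 Related Work

Several works have revisited this construction. Weiss et al. (2021) express it for Shuffle-2 as a RASP program with two layers and three heads, without concrete weights. Yang and Chiang (2024) define Dyck-1 by a short formula of a counting logic, which becomes a Transformer through their general compilation theorem. Hayakawa and Sato (2024) reduce the width to $O(\log k)$ using three layers, a start symbol and layer normalization. Bollig (2026, Example 5.4) presents a two-layer network for Dyck-1 whose second layer performs the two zero checks.

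The simplest explicit proof we know, and the closest to ours, is the Dyck-1 construction of Yang et al. (2025, §9.2.1), also analyzed by Wang et al. (2026). One head computes the balance, a feed-forward network writes its negative part to a fresh coordinate, and a second head averages that coordinate. The final balance and this average are then both compared with zero.

We take uniform attention and the split into positive and negative parts from Bhattamishra et al. (2020). Averaging the violations appears in Weiss et al. (2021) and Yang et al. (2025), and sharing weights across layers is familiar from Dehghani et al. (2019). Our contribution is to make counting, collecting violations and combining the two conditions a single operation. No result of these papers is assumed below.

## 3 Definitions

We consider Transformers with positional masking and no positional encoding. A word $w=s_1\cdots s_n$ is embedded as $x_i=f_e(s_i)\in\mathbb R^{d_{\mathrm{model}}}$. A layer consists of linear maps $Q,K,V$ and a $\mathsf{ReLU}$ feed-forward network (FFN) $O$. It outputs

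$$
z_i=O\Big(x_i+\sum_{t\le i}\alpha_{it}V(x_t)\Big),\qquad (\alpha_{it})_{t\le i}=\mathsf{softmax}\big(\langle Q(x_i),K(x_t)\rangle\big)_{t\le i}.
$$

This is the model of Bhattamishra et al. (2020, §3), with the residual connection placed as in their Lemma C.1. Like their constructions, it omits layer normalization and the residual connection around the FFN. Lemma B.1 restores both.

A linear map $F$ sends the last vector of the last layer to a score $y_n$. The network *recognizes* a language if $y_n=0$ on its members and $y_n>0$ on all other words. Thus the decision is a single linear threshold at the last position.

For a vector $u$, write $u^+=\mathsf{ReLU}(u)$ and $u^-=\mathsf{ReLU}(-u)$. Inequalities between vectors are coordinatewise, and $e_j$ is the $j$-th unit vector.

### 3.1 Formal Languages

**Dyck-1.** This language is generated by $S\to[S]\mid SS\mid\epsilon$. The *depth* of a word is its number of opening brackets minus its number of closing brackets. A word is in Dyck-1 exactly when it has depth zero and no prefix of negative depth. Indeed, the rules preserve this property. Conversely, cutting a nonempty such word at its first return to zero writes it as $[v]v'$, where $v$ and $v'$ are shorter such words.

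**Shuffle-Dyck.** A word over $k$ pairs of brackets is in Shuffle-$k$ if its restriction to each pair is in Dyck-1. Put $\delta([_j)=e_j$ and $\delta(]_j)=-e_j$, and let $d_i=\sum_{t\le i}\delta(s_t)$ be the vector of depths. Then

$$
w\in\text{Shuffle-}k\iff d_n\le 0\ \text{ and }\ d_i\ge0\ \text{ for all } i\le n, \tag{1}
$$

because the two inequalities at $i=n$ say that $d_n=0$.

## 4 Expressiveness Results

**Proposition 4.1.** *For every $k\ge1$, Shuffle-$k$ is recognized by a Transformer with $d_{\mathrm{model}}=2k$ that applies one single-head layer twice.*

*Proof.* Write vectors as pairs $(p,q)\in\mathbb R^k\times\mathbb R^k$. Let $Q=K=0$, let $F$ sum the coordinates, and set

$$
f_e(s)=(0,\delta(s)),\qquad V(p,q)=(q,0),\qquad O(p,q)=\mathsf{ReLU}(p,-p).
$$

Attention is uniform, so the layer acts by

$$
(p_i,q_i)\longmapsto(u_i^+,u_i^-),\qquad u_i=p_i+\frac1i\sum_{t\le i}q_t. \tag{2}
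$$

The first pass has $u_i=d_i/i$. The second pass therefore gives

$$
y_n=\frac1n\,\Big\|\,d_n^+ +\sum_{i\le n}\frac{d_i^-}{i}\,\Big\|_1. \tag{3}
$$

All summands are nonnegative, so $y_n=0$ exactly when $d_n^+=0$ and every $d_i^-=0$. This is (1). $\square$

To give the empty word an output position, one may prepend a start symbol with embedding $0$. This changes only the denominators in (3).

As in the original result, the admissible length is exponential in the number of bits. Suppose each average is computed by summing exactly, dividing, and truncating toward zero to $r$ fractional bits, and let $2n^2\le2^r$. Truncation preserves zero. It also preserves the sign and at least half the magnitude of any number of magnitude at least $2^{-r}$. Hence every nonzero depth leaves an entry of size at least $1/(2n)$ after the first pass. Every nonzero average in the second pass is then at least $1/(2n^2)$ and survives truncation. The decision is unchanged, and all numbers involved have $O(r)$ bits.

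Rule (2) also yields the results of Bhattamishra et al. (2020) on restricted counter machines and Boolean expressions (Lemmas B.2 and B.3).

### 4.1 Role of the Residual Connection

The two quantities tested in the usual Dyck-1 construction cannot simply be added, because the balance has a sign. On the one-letter word $]$, the balance is $-1$ and the average violation is $1$, so they cancel. That construction stores and tests them separately.

Replacing the balance by its positive part removes the cancellation. The average can then be added into the same coordinate by the residual connection. With no fresh coordinate to write to, the second layer reads and writes exactly where the first did, so the two can be identical. Table 1 shows what this saves.

| Construction | Language | Distinct layers to specify | Acceptance criterion |
|---|---|---|---|
| Bhattamishra et al. (2020) | Shuffle-$k$ | two (second left to the reader) | a test at every position and a final test |
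| Weiss et al. (2021) | Shuffle-2 | two (weights not given) | Boolean combination of two flags |
| Yang et al. (2025) | Dyck-1 | two | two zero tests |
| Proposition 4.1 | Shuffle-$k$ | one | one linear threshold |

*Table 1: What each direct construction has to build and verify.*

### 4.2 Necessity of the Second Pass

One pass cannot suffice, whatever the weights. Without positional encodings, the last output of a single layer depends only on the last symbol and the multiset of input symbols. The words $[\,]\,[\,]$ and $]\,[\,[\,]$ agree in both respects, but only the first is balanced. Bhattamishra et al. (2020, Lemma C.3) use the same permutation argument for a language with resets.

## 5 Discussion

We showed that recognizing Shuffle-Dyck reduces to evaluating rule (2) twice. The counting mechanism is that of the original proof. The simplification is that the checking layer, its workspace and the separate treatment of the two acceptance conditions all disappear.

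The depth is optimal in our model, but we make no such claim about the width. It would be interesting to know whether the logarithmic width of Hayakawa and Sato (2024) admits an equally short proof, and whether training with shared weights finds the solution given here.

## A Roadmap

The proof of Proposition 4.1 does not depend on this appendix. Section B extends it to layers with normalization, and then treats the other two language families for which Bhattamishra et al. (2020) give constructions.

## B Further Expressiveness Results

The first extension uses two known devices: pairing each coordinate with its negative (Chiang and Cholak, 2022) and cancelling a residual connection (see Yang et al., 2025).

**Lemma B.1.** *Proposition 4.1 holds with $d_{\mathrm{model}}=4k$ when the attention block and the FFN each have a residual connection followed by layer normalization.*

*Proof.* Use normalization with unit gain, zero bias and any stabilizing constant $\varepsilon>0$. Let $Dx=(x,-x)$. Take the embedding $Df_e$, zero queries and keys, and, for $h=(x,x')\in\mathbb R^{2k}\times\mathbb R^{2k}$,

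$$
V'(h)=DV(x),\qquad O'(h)=DO(x)-h^++h^-,\qquad F'(h)=F(x).
$$

Then $O'$ is an FFN with one hidden layer, and $h+O'(h)=DO(x)$. Every vector being normalized lies in the image of $D$ and so has mean zero. Normalization therefore multiplies it by a positive scalar, and $O$ commutes with such scalars.

Thus the layer sends $D(p_i,q_i)$ to $\lambda_iD(u_i^+,u_i^-)$ for some $\lambda_i>0$. Each summand of (3) acquires a positive factor, which does not affect whether it vanishes. $\square$

A *simplified and stateless counter machine* starts with its $k$ counters at zero. On reading $s$, it adds a fixed vector $\delta(s)\in\mathbb Z^k$ and enters a fixed state $\rho(s)$. Acceptance depends on the final state and on which counters are zero. For this class we follow the original convention, in which acceptance is read from zero checks on the last output vector.

**Lemma B.2.** *For every such machine, there is a one-layer Transformer in which the set of nonzero coordinates of $z_n$ determines acceptance.*

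*Proof.* Embed $s$ as the pair with $p=(0,e_{\rho(s)})$ and $q=(\delta(s),0)$. One pass of (2) gives $u_n=(c_n/n,e_{\rho(s_n)})$, where $c_n$ is the final counter vector. The nonzero coordinates of $(u_n^+,u_n^-)$ identify the state and the nonzero counters. $\square$

Finally, consider Boolean expressions in prefix notation. Each symbol has an arity $a(s)\in\{0,\dots,m\}$, and constants have arity $0$. As in the original construction, the input is preceded by a start symbol $s_0$.

Here the counter must stay strictly positive until the end. The test printed in Lemma C.2 of Bhattamishra et al. (2020) requires only that it stay nonnegative and end at zero, so it also accepts $0\land1$, which is not in prefix notation. The proof below enforces the strict condition.

**Lemma B.3.** *Boolean expressions over any finite set of operators are recognized by a two-layer Transformer.*

*Proof.* Let $c_i=1+\sum_{t=1}^i(a(s_t)-1)$. In a leftmost derivation, each symbol consumes one pending subexpression and creates $a(s)$ new ones, so $c_i$ counts those pending. Hence $w$ is an expression exactly when $c_0,\dots,c_{n-1}\ge1$ and $c_n=0$. Equivalently,

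$$
c_n\le0\quad\text{and}\quad c_i\ge a(s_i)\ \text{ for }1\le i\le n. \tag{4}
$$

Index the coordinates of $p$ and $q$ by $j=0,\dots,m$. Embed $s_0$ with $p_j=j$ and $q_j=1-j$. Embed every other symbol $s$ with $q_j=a(s)-1$, and with $p_j=0$ if $j=a(s)$ and $p_j=j$ otherwise. Rule (2), with positions now starting at $0$, gives

$$
u_{i,j}=p_{i,j}+\frac{c_i-j}{i+1}.
$$

In particular, $u_{0,j}=1$ and $u_{n,0}=c_n/(n+1)$.

For $i\ge1$, we have $u_i\ge0$ exactly when $c_i\ge a(s_i)$. The coordinate $j=a(s_i)$ states this inequality. When it holds, $c_i\ge0$, so every other coordinate is at least $j-j/(i+1)\ge0$.

Let the first FFN output $(u_{i,0}^+e_0,\,u_i^-)$, retaining only coordinate $0$ of the positive part. A second pass of (2), followed by the coordinate sum, gives

$$
y_n=\frac1{n+1}\Big(c_n^++\sum_{i=1}^n\|u_i^-\|_1\Big).
$$

This is nonnegative and vanishes exactly when (4) holds. $\square$
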